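\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Disagreement-on-the-Line on Arbitrary Data:\\ Exact Asymptotics and a Sharp Threshold}
\author{Claude}
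\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The disagreement of two independently initialized models on a shifted domain is often a linear function of their disagreement on the training domain. Lee et al.\ derived this \emph{disagreement-on-the-line} for random features regression with Gaussian inputs, assuming Gaussian equivalence, and left its universality open. We give asymptotically exact formulas for disagreement and risk on arbitrary training inputs, in any dimension, subject only to a bound on their mean squared norm. The formulas hold under every shift when the labels are noisy values of a function in the kernel's Hilbert space. They hold for all bounded labels when the training inputs cover the test distribution. From them we obtain a sharp threshold: with $n$ training points, the line is guaranteed if the effective rank of the inputs grows faster than $\log n$, and it can fail when the effective rank is an arbitrarily large multiple of $\log n$. On two clusters with ReLU features, the ratio of target to source disagreement can vary with the width by an arbitrarily large factor.
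\end{abstract}

\section{Introduction}
The error of a model on a new domain cannot be measured without labels, but its disagreement with a second model can. Across families of models, target error tends to be a linear function of source error \cite{miller}, and Baek et al.\ \cite{baek} found that disagreement follows the same line. Unlabeled data can therefore be used to predict target error, provided one knows when the line can be trusted.

Lee, Moniri, Huang, Dobriban and Hassani \cite{lee} studied this question for random features regression with Gaussian inputs and a random linear teacher. Assuming Gaussian equivalence, they showed that overparameterized ridgeless models of varying width place disagreement and risk on parallel lines. They also observed the disagreement line on image data, far from their assumptions, and left a rigorous account of this universality as an open problem.

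Later work allows more general data, but its exact formulas still rely on concentration of quadratic forms in the features. This concentration makes all neurons equally influential, so that finite width acts through a single scalar. It already fails when the inputs form two clusters. We therefore ask:
\begin{center}
\emph{What is the disagreement of a random features model on an arbitrary dataset,\\ and which property of the dataset puts it on a line?}
\end{center}

\subsection{Main Contributions}
\begin{itemize}
\item We determine disagreement and risk on arbitrary training inputs (Theorem~\ref{thm:main}). The inputs may be dependent, repeated, clustered or low-dimensional. We assume neither Gaussian equivalence, nor concentration of quadratic forms, nor hypercontractivity of the features.
\item We prove disagreement-on-the-line whenever the effective rank grows faster than $\log n$ (Theorem~\ref{thm:line}). Risk lies on a parallel line, even under concept shift. The result includes underparameterized models and positive ridge, if the ridge is adjusted to the width.
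\item We show that the order $\log n$ cannot be lowered (Theorem~\ref{thm:sharp}). For two clusters, we compute the curve that replaces the line (Theorem~\ref{thm:clusters}).
\end{itemize}

\subsection{Related Work}
\paragraph{Random features on fixed data.}
Louart, Liao and Couillet \cite{llc} treated deterministic data matrices of bounded operator norm and conjectured a formula for the test error. Latourelle-Vigeant and Paquette \cite{lvp} proved it for centered features with bounded expected operator norm, with all dimensions proportional. These are the closest earlier results. In our notation they assume $\|\hat\Sigma\|=O(1/n)$, where $\hat\Sigma$ is the second moment matrix of the inputs. The expression in Theorem~\ref{thm:line} is theirs. We prove it for $\|\hat\Sigma\|=o(1/\log n)$, show that it can fail beyond that range, and find the formula that holds whenever $\tr\hat\Sigma=O(1)$. The effective ridge and the link with the Gaussian process posterior variance appear for Gaussian features in \cite{jacot}. It is observed in \cite{dern} that this link need not hold for other features. The dimension-free results of \cite{dlm} and the local laws of \cite{fmpw,mm} assume concentration of quadratic forms.

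\paragraph{Linear trends and failures of universality.}
The line for risk under Gaussian covariate shift was derived in \cite{tap}. In mixture, spiked and multi-index models, Gaussian equivalence can be restored by conditioning on finitely many directions \cite{dandi1,dandi2,wen}. Our two-cluster calculation has this flavor, but Theorem~\ref{thm:main} needs no such structure.

\paragraph{Technical tools.}
Sample-dependent weights in self-consistent equations are familiar from robust scatter estimation \cite{maronna}, elliptical and variance profile models \cite{elkaroui,hln}, and corrections for inversion bias \cite{niu}. Recovering test errors by differentiating a perturbed problem is also standard (e.g., \cite{mei}). Our concentration estimate uses a Talagrand-type inequality \cite{talagrand} in the form given in \cite{fs,br}. Proposition~\ref{prop:cover} adapts the small-ball method \cite{km}.

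\section{Preliminaries}
\subsection{Problem Setting}
Fix inputs $x_1,\dots,x_n\in\R^d$ with labels $Y\in\R^n$, and put $\hat\Sigma=\frac1n\sum_i x_ix_i^\top$. Inputs have unit scale, so our $x$ is the $x/\sqrt d$ of \cite{lee}. For an activation $\sigma$, let $\varphi(w)=(\sigma(w^\top x_i))_{i\le n}$. Given independent weights $W=(w_1,\dots,w_N)$ with $w_k\sim\mathsf N(0,I_d)$, ridge regression with parameter $\gamma>0$ predicts
\[
\hat y_W(x)=\frac1N\sum_{k=1}^N\sigma(w_k^\top x)\,\varphi(w_k)^\top\Big(\frac1N\sum_{l=1}^N\varphi(w_l)\varphi(w_l)^\top+\gamma I\Big)^{-1}Y .
\]
Below, $w$ and $w'$ are independent standard Gaussian vectors. We write $K=\E[\varphi\varphi^\top]$ and $k(x)=\E[\varphi(w)\sigma(w^\top x)]$. The Hilbert space of the kernel consists of the functions $f_a(x)=\E[a(w)\sigma(w^\top x)]$ with $\E a^2<\infty$. We use $|\cdot|$ for vector norms, $\|\cdot\|$ for operator norms, and $\|\cdot\|_\cD$ for the norm of $L^2(\cD)$.

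\subsection{Disagreement and Risk}
\begin{definition}
For a test distribution $\cD$, a test regression function $g$, and an independent copy $W'$ of $W$, let
\[
\Dis(\cD)=\E\|\hat y_W-\hat y_{W'}\|_\cD^2,\qquad \Risk(\cD,g)=\E\|\hat y_W-g\|_\cD^2 .
\]
The pair $(Y,g)$ may be random and is independent of the weights. The inputs are held fixed.
\end{definition}
This is the shared-sample disagreement of \cite{lee}. The source and target domains are $(\cD_{\rm s},g_{\rm s})$ and $(\cD_{\rm t},g_{\rm t})$. We do not require $g_{\rm s}=g_{\rm t}$.

\subsection{Conditions}
Fix $B\ge1$. Positive constants $C,c$ depend only on $B$.
\begin{condition}[Scaling]\label{c:scale}
We have $n/N,\gamma\in[1/B,B]$, $\tr\hat\Sigma\le B$ and $\E_{x\sim\cD}|x|^2\le B$.
\end{condition}
\begin{condition}[Activation]\label{c:act}
The function $\sigma$ is $B$-Lipschitz, and $|\sigma(ts)-t\sigma(s)|\le Bt$ for all $s\in\R$ and $t\ge1$.
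\end{condition}
This allows ReLU, leaky ReLU, GELU, softplus and every bounded Lipschitz function.
\begin{condition}[Labels and shift]\label{c:data}
One of the following holds.
\begin{itemize}
\item[(S)] \emph{Arbitrary shift.} The labels are $Y_i=f_{a^*}(x_i)+\xi_i$, where $\E (a^*)^2\le B$ and $\xi$ is a centered random vector with covariance $\Gamma\preceq BI$.
\item[(L)] \emph{Arbitrary labels.} The labels are deterministic with $Y^\top(K+I)^{-1}Y\le Bn$, and $\cD$ is \emph{covered} by the training inputs:
\begin{equation}\label{eq:cover}
\|f_a\|_\cD^2\le\frac Bn\Big(\sum_{i=1}^nf_a(x_i)^2+\E a^2\Big)\quad\text{for all }a .
\end{equation}
\end{itemize}
\end{condition}
Case (S) includes the data model of \cite{lee} with bounded covariances, with high probability over the inputs; the random teacher is part of $\xi$. Case (L) allows all labels with $|Y|^2\le Bn$. The next result shows that an independent sample covers most of its own distribution, whatever that distribution is.

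\begin{proposition}\label{prop:cover}
Assume Condition~\ref{c:act}, and let the $x_i$ be i.i.d.\ from a distribution $\cD$ with $\E|x|^2\le B$. Let $t\ge1$ and $\eta\in(0,1)$. With probability at least $1-\eta$, there is $\omega:\R^d\to[0,1]$ with $\E_\cD[1-\omega]\le C/(\eta t)$ such that \eqref{eq:cover} holds for the measure $\omega\cD$, with $t^2$ in place of $B$.
\end{proposition}
Every target with bounded density relative to $\omega\cD$ is then covered too.

\section{Asymptotics of Disagreement on Arbitrary Data}
Our formulas involve one implicit \emph{function}. Let $q:\R^d\to(0,1]$ be the unique solution (Lemma~\ref{lem:fixed}) of
\begin{equation}\label{eq:q}
\frac1{q(w)}=1+\frac1N\varphi(w)^\top H\varphi(w),\qquad H=\big(\E[q\varphi\varphi^\top]+\gamma I\big)^{-1}.
\end{equation}
Define
\begin{gather*}
s(x)=H\,\E[q(w)\varphi(w)\sigma(w^\top x)],\qquad m(x)=s(x)^\top Y,\\
R_\cD(w)=\E_{x\sim\cD}\big(\sigma(w^\top x)-s(x)^\top\varphi(w)\big)^2,\\
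(Tu)(w)=\frac1N\E_{w'}\big[q(w')^2\,(\varphi(w)^\top H\varphi(w'))^2\,u(w')\big].
\end{gather*}

\begin{theorem}[Disagreement and risk]\label{thm:main}
Assume Conditions~\ref{c:scale}--\ref{c:data} and $N\ge C$. The series in
\begin{equation}\label{eq:V}
V(\cD)=\frac1N\,\E_{w,Y}\Big[q(w)^2\,(\varphi(w)^\top HY)^2\sum_{j\ge0}(T^jR_\cD)(w)\Big]
\end{equation}
converges, and
\[
|\Dis(\cD)-2V(\cD)|\le\frac{C}{(\log N)^{1/8}},\qquad
\big|\Risk(\cD,g)-\E\|m-g\|_\cD^2-V(\cD)\big|\le\frac{C(1+\E\|m-g\|_\cD^2)}{(\log N)^{1/8}} .
\]
In case (L), the second bound also holds for the expected absolute deviation of $\|\hat y_W-g\|_\cD^2$ from $\|m-g\|_\cD^2+V(\cD)$.
\end{theorem}

Formula \eqref{eq:V} is an average over neurons. The factor $q\varphi^\top HY$ is the output weight of a neuron. The function $R_\cD$ measures how poorly its response on $\cD$ is predicted from its response on the training set. The powers of $T$ account for the readjustment of the other neurons. The test domain enters only through $R_\cD$.

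\paragraph{Ideas of the proof.}
Leave-one-out arguments lead to the quadratic form $\varphi(w_k)^\top G_k\varphi(w_k)$, where $G_k$ is the resolvent without neuron $k$. The usual approach concentrates it over $w_k$, which is impossible here. We freeze $w_k$ and concentrate it over the other neurons. The Poincar\'e inequality gives only a relative variance of order one. However, the neurons are exchangeable and their total influence is small, so each has very small influence in $L^1$. This gains a factor $\log N$ on every dataset. Test errors then follow by adding the test distribution to the training set with a small weight and differentiating. A leave-two-out estimate controls the second derivative.

\section{When Is Disagreement-on-the-Line Universal?}
We now consider sequences of problems with $n\to\infty$ and $B$ fixed. For inputs of unit scale, $1/\|\hat\Sigma\|$ is the effective rank.

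\subsection{Above the Threshold}
\paragraph{Ridge.}
Let $\df_j(\lambda)=\tr K^j(K+\lambda I)^{-j}$. The \emph{effective ridge} is the unique $\lambda>0$ with
\begin{equation}\label{eq:lambda}
\gamma=\lambda\,(1-\df_1(\lambda)/N).
\end{equation}
Put $s_\lambda(x)=(K+\lambda I)^{-1}k(x)$, and define
\[
m_\lambda=s_\lambda^\top Y,\qquad L_\lambda=\E\, Y^\top K(K+\lambda I)^{-2}Y,\qquad P_\lambda(\cD)=\E_{w,\,x\sim\cD}\big(\sigma(w^\top x)-s_\lambda(x)^\top\varphi(w)\big)^2 .
\]
For a given $\lambda$, none of these depends on $N$.

\begin{theorem}[Universality of the line]\label{thm:line}
Assume Conditions~\ref{c:scale}--\ref{c:data} and $\|\hat\Sigma\|\log n\to0$. In case (L), assume also $\|\E_\cD xx^\top\|\log n\to0$. Then
\[
\Dis(\cD)=\frac{2L_\lambda P_\lambda(\cD)}{N-\df_2(\lambda)}+o(1),\qquad \E\|\E_W\hat y_W-m_\lambda\|_\cD^2\to0 .
\]
Suppose that the assumptions hold in both domains, that $P_\lambda(\cD_{\rm s})$ is bounded away from zero, and that $e_j=\E\|m_\lambda-g_j\|_{\cD_j}^2$ is bounded for $j\in\{\rm s,t\}$. Then
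\[
\Dis(\cD_{\rm t})=\mathsf a\,\Dis(\cD_{\rm s})+o(1),\qquad \Risk(\cD_{\rm t},g_{\rm t})=\mathsf a\,\Risk(\cD_{\rm s},g_{\rm s})+\mathsf b+o(1),
\]
where $\mathsf a=P_\lambda(\cD_{\rm t})/P_\lambda(\cD_{\rm s})$ and $\mathsf b=e_{\rm t}-\mathsf a\,e_{\rm s}$.
\end{theorem}

Thus all pairs $(N,\gamma)$ with the same effective ridge lie on one line, including those with $N<n$. The slope is computable without labels. In case (S), the only requirement on the target distribution is a bounded second moment.

\paragraph{Ridgeless.}
As in \cite{lee}, we let $\gamma\to0$ after $n\to\infty$.
\begin{corollary}\label{cor:ridgeless}
Keep the assumptions of Theorem~\ref{thm:line}, except for the lower bound on $\gamma$. If $K\succeq I/B$ and $N\ge(1+1/B)n$, its conclusions hold in the ridgeless limit with $\lambda=0$. In particular,
\[
\lim_{\gamma\to0}\limsup_{n\to\infty}\Big|\Dis(\cD)-\frac{2\,\E[Y^\top K^{-1}Y]\,P_0(\cD)}{N-n}\Big|=0 .
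\]
\end{corollary}
Here $P_0(\cD)$ is the average posterior variance on $\cD$ of the Gaussian process with the limiting kernel.

\begin{remark}
For models with independent weights and different training sets, the disagreement is the squared distance between the two mean predictors plus the average of the two shared-sample disagreements. Our results therefore also describe the independent disagreement of \cite{lee}, conditionally on the inputs.
\end{remark}

\subsection{At and Below the Threshold}\label{sec:examples}
Both of our examples use the following design. Let $e_0,e_1,\dots$ be orthonormal and let $\mu>0$. For each sign, take $n_0$ training points $\pm\mu e_0+e_i$, and let $\cD_\pm$ be uniform on $n_0$ further points of the same form. Each $e_i$ with $i\ge1$ is used once. This is the geometry of a mixture of two Gaussians in very high dimension. Set $\cD_{\rm s}=(\cD_++\cD_-)/2$ and $\cD_{\rm t}=\cD_-$, so that the density ratio is at most two. With $w_{(0)}=w^\top e_0$, write
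\[
v(t)=\Var_{z\sim\mathsf N(0,1)}\sigma(t+z),\qquad v_\pm(w)=v(\pm\mu w_{(0)}).
\]

\begin{theorem}[The threshold is sharp]\label{thm:sharp}
Let $\sigma=\cos+\sin$ and $\delta\in(0,1]$. There is a sequence of training sets and distributions $\cD_{\rm s},\cD_{\rm t}$ satisfying (L), whose three second moment matrices have trace $1+o(1)$ and norm $(\delta^2+o(1))/\log n$, with the following property. If $n/N\to\alpha\in(0,1)$ and the effective ridge $\lambda>0$ is fixed, then
\[
\Dis(\cD_{\rm s})\to\frac{2\alpha v_0}{1-\alpha\eta^2},\qquad \Dis(\cD_{\rm t})-\Dis(\cD_{\rm s})\to\frac{2\alpha v_0}{e}\sin\frac{8\delta}5,
\]
where $v_0=1-1/e$ and $\eta=v_0/(v_0+\lambda)$. As $\alpha$ varies, these points do not lie on a line.
\end{theorem}
The labels in this example are values of a function of Hilbert norm $\sqrt n$, and are unbounded. They are fitted by a polynomially small fraction of the neurons, and these neurons can tell the two domains apart. When the effective rank is bounded, the line fails already for ReLU and labels in $\{0,\pm1\}$.

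\begin{theorem}[Two clusters]\label{thm:clusters}
Let $\sigma$ be ReLU, fix $\mu>0$, and let $n=2n_0$ with $n_0$ even. Give the cluster $+$ balanced labels $\pm1$, and the cluster $-$ labels $0$. If $n/N\to\alpha\in(0,1)$ and then $\gamma\to0$,
\[
\Dis(\cD_{\rm s})\to\frac{c_+}{1-c_+},\qquad \Dis(\cD_{\rm t})\to\frac{c_+}{1-c_+}-\frac{c_-}{1-c_-},\qquad
c_\pm=\frac1\alpha\E\Big(\frac{\beta(v_+\pm v_-)}{1+\beta(v_++v_-)}\Big)^2,
\]
where $\beta>0$ solves $\E[1/(1+\beta(v_++v_-))]=1-\alpha$. As $\alpha\to0$, this curve approaches the origin with slope $4\E[v_+v_-]/\E(v_++v_-)^2<1$. As $\alpha\to1$, the ratio of target to source disagreement tends to $1$. The slope at the origin tends to zero as $\mu\to\infty$.
\end{theorem}

\section{Conclusion}
Disagreement in random features regression has a deterministic description on arbitrary inputs. It is on a line when the effective rank is much larger than $\log n$, and no smaller order of effective rank guarantees this. The error bounds are logarithmic, so they do not certify the line at the sample sizes of a particular experiment. We have not treated shared-weight disagreement, classification losses or trained first-layer weights. The inputs may, however, be the representations computed by any fixed network.

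\appendix
\section{Technical Tools}
Throughout, $N$ is large and $\ep=(\log N)^{-1/2}$. For a function $u$ of one neuron we abbreviate
\[
\textstyle\int u:=N\,\E_w u(w).
\]
An event of probability $O(N^{-9})$ is called \emph{negligible}. By Cauchy--Schwarz, it contributes $O(1/N)$ to the expectation of any variable with $L^2$ norm $O(N^3)$. For positive operators, $A\approx_\eta A'$ means $e^{-\eta}A'\preceq A\preceq e^\eta A'$.

\subsection{A Variance Inequality}
\begin{lemma}[\cite{fs,br}]\label{lem:fs}
Let $F$ be a Lipschitz function of independent standard Gaussian vectors $w_1,\dots,w_N$, and let $\Delta_k=\E[F|w_1,\dots,w_k]-\E[F|w_1,\dots,w_{k-1}]$. Then
\[
\Var(F)\,\log\frac{\Var(F)}{\sum_k(\E|\Delta_k|)^2}\le2\,\E|\nabla F|^2 .
\]
\end{lemma}
\begin{proof}
Jensen's inequality and the Gaussian log-Sobolev inequality give
\[
\E\Delta_k^2\,\log\big(\E\Delta_k^2/(\E|\Delta_k|)^2\big)\le\mathrm{Ent}(\Delta_k^2)\le2\E|\nabla\Delta_k|^2 .
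\]
Sum over $k$, using the log-sum inequality on the left. On the right, $\sum_k\E|\nabla\Delta_k|^2=\E|\nabla F|^2$ by orthogonality of martingale increments.
\end{proof}

\subsection{Feature Maps}
Let $\nu$ be a measure on $\R^d$ whose mass and second moment are at most $C$, and let $\Sigma$ be its second moment matrix. Regard $\sigma_w:x\mapsto\sigma(w^\top x)$ as an element of $L^2(\nu)$. A \emph{feature map} is a map $\Phi(w)=\mathcal J\sigma_w$, where $\mathcal J$ is a linear operator of norm at most $C$ from $L^2(\nu)$ to a separable Hilbert space. The direct sum of two feature maps is a feature map, and so is the image of one under an operator of bounded norm. We have $|\Phi(0)|\le C$ and $|\Phi(w)-\Phi(w')|\le C|\Sigma^{1/2}(w-w')|$. Hence $\Phi$ is $C$-Lipschitz and every fixed moment of $|\Phi|$ is bounded.

Put $\Phi_k=\Phi(w_k)$ and $G=(I+\sum_k\Phi_k\Phi_k^\top)^{-1}$. Let $G_k$ be the same operator without neuron $k$, and put $\hat\ell_k=\ip{\Phi_k,G_k\Phi_k}$. For a weight function $p$ with values in $(0,1]$, let $M_p=(I+\int p\Phi\Phi^\top)^{-1}$. We use the ridge regression identity
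\begin{equation}\label{eq:var}
\textstyle\ip{z,M_pz}=\min_a\big\{|z-\int\Phi a|^2+\int a^2/p\big\}.
\end{equation}
The minimizer is $a_z=p\ip{\Phi,M_pz}$, and $z-\int\Phi a_z=M_pz$. The same identity holds for $G$, with $p=1$ and sums over neurons in place of integrals.

Define
\[
\kappa(w)=1+\min_u\Big\{\frac{|u|^2}{\log N}+|\Sigma^{1/2}(w-u)|^2\Big\}=1+w^\top Qw,\qquad Q=\Sigma(I+\Sigma\log N)^{-1}.
\]
Since $\tr Q\le C$, the moments of $\kappa$ are bounded. Since also $\|Q\|\le1/\log N$, we have $\E N^{w^\top Qw/4}\le N^{\tr Q/2}$. Thus $\kappa\le C$ with probability at least $1-N^{-10}$.

\begin{lemma}\label{lem:env}
Let $\Phi$ be a feature map.
\begin{enumerate}
\item[(i)] $\int\kappa^2\Phi\Phi^\top\preceq C(I+\int\kappa^{-2}\Phi\Phi^\top)$.
\item[(ii)] For every $w$ there is a function $a^w$ with $|\Phi(w)-\int\Phi a^w|\le C\kappa(w)^{1/2}$ and $(\E|a^w|^{64})^{1/64}\le C\kappa(w)^{1/2}N^{-7/8}$.
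\item[(iii)] If $1/p\le C(1+|\Phi|^2)$, then $\ip{\Phi,M_p\Phi}\le C\kappa$.
\item[(iv)] $\ip{\Phi,\E[G_1]\Phi}\le C\kappa$, and $\max_k(\hat\ell_k+\kappa(w_k))\le C$ outside a negligible event.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), split the integral according to whether $\kappa\le C$.

For (ii), let $u$ attain the minimum in $\kappa(w)$, let $t=16\kappa(w)^{1/2}$, and set
\[
a^w(w')=(t/N)\exp\big(u^\top w'/t-|u|^2/(2t^2)\big).
\]
Its $L^{64}$ norm is $(t/N)\exp(63|u|^2/(2t^2))\le tN^{-7/8}$. A Gaussian change of measure gives $\int\Phi a^w=t\,\E_{w'}\Phi(u/t+w')$. By Condition~\ref{c:act}, consecutive terms in the list $\Phi(w)$, $\Phi(u)$, $t\Phi(u/t)$, $t\,\E\Phi(u/t+w')$ differ by at most $Ct$.

Part (iii) follows by taking $a=a^w$ in \eqref{eq:var}.

For (iv), use the coefficients $a_k=\frac N{N-1}a^w(w_k)$, $k\ge2$, in the identity for $G_1$. Both $(\sum a_k^2)^{1/2}$ and $|\sum a_k\Phi_k-\int\Phi a^w|$ have $L^{32}$ norm at most $C\kappa(w)^{1/2}N^{-3/8}$, the latter by the Marcinkiewicz--Zygmund and H\"older inequalities. So $\ip{\Phi(w),G_1\Phi(w)}$ has mean at most $C\kappa(w)$, and it exceeds $C\kappa(w)$ with probability at most $N^{-12}$. Put $w=w_1$ and take a union bound over the neurons.
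\end{proof}

\subsection{The Self-Consistent Equation}
For $A\succeq0$, let $\cF(A)=M_p$ with $p=1/(1+\ip{\Phi,A\Phi})$. The map $\cF$ is increasing.
\begin{lemma}\label{lem:fixed}
The map $\cF$ has a unique fixed point $M$. If $A\approx_\eta\cF(A)$ with $\eta\le c$, then $A\approx_{C\eta}M$.
\end{lemma}
\begin{proof}
The iterates of $\cF$ started at $I$ decrease and are bounded below by $(I+\int\Phi\Phi^\top)^{-1}$. Their limit is a fixed point by dominated convergence.

Let $A\approx_\eta\cF(A)$ and put $l=\ip{\Phi,A\Phi}$. Since $A\preceq e^\eta I$, Lemma~\ref{lem:env}(iii) gives $l\le C\kappa$. For $t\ge1$, part (i) then gives
\[
t\cF(tA)^{-1}-\cF(A)^{-1}=(t-1)\Big(I+\int\frac{\Phi\Phi^\top}{(1+l)(1+tl)}\Big)\succeq c(1-1/t)\,\cF(A)^{-1}.
\]
Suppose also $A'\approx_\eta\cF(A')$, and let $t\ge1$ be minimal with $A'\preceq tA$. Then
\[
A'\preceq e^\eta\cF(tA)\preceq\frac{e^{2\eta}t}{1+c(1-1/t)}A .
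\]
Minimality forces $1+c(1-1/t)\le e^{2\eta}$, so $t\le e^{C\eta}$. Exchanging $A$ and $A'$ proves stability, and $\eta=0$ proves uniqueness.
\end{proof}

Write $\ell=\ip{\Phi,M\Phi}$ and $q=1/(1+\ell)$. From now on $a_z=q\ip{\Phi,Mz}$. Define
\begin{equation}\label{eq:T}
\textstyle Tu=\ip{\Phi,\Lambda_u\Phi},\qquad \Lambda_u=M\big(\int q^2u\,\Phi\Phi^\top\big)M .
\end{equation}
For $\Phi=\varphi/\sqrt{N\gamma}$ we have $M=\gamma H$, and $q,T$ are those of the main text. Lemma~\ref{lem:env} gives
\begin{equation}\label{eq:basic}
\textstyle\ell\le C\kappa,\qquad I+\int\kappa^2\Phi\Phi^\top\preceq C\big(I+\int q^2\Phi\Phi^\top\big)\preceq CM^{-1}.
\end{equation}
If $|u|\le\kappa^2$, it follows that $-CM\preceq\Lambda_u\preceq CM$, and so $|Tu|\le C\ell$. Moreover,
\[
\textstyle\int q^2\ell\,\Phi\Phi^\top=M^{-1}-\big(I+\int q^2\Phi\Phi^\top\big)\preceq(1-c)M^{-1},
\]
so $T\ell\le(1-c)\ell$. Consequently $U=\sum_{j\ge0}T^j$ converges on such functions, inverts $I-T$, preserves positivity, and satisfies $|Uu-u|\le C\ell$. Both $T$ and $U$ are symmetric for the pairing $\int q^2u_1u_2$.

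\subsection{The Resolvent}
\begin{proposition}\label{prop:res}
For every feature map and every vector $z$,
\[
\E\big(\ip{z,Gz}-\ip{z,Mz}\big)^2\le C\ep^2\ip{z,Mz}^2 .
\]
For each fixed $p\ge1$, the $L^p$ norms of $\ip{z,Gz}$ and $\ip{z,G_1z}$ are $O(\ip{z,Mz})$.
\end{proposition}
\begin{proof}
\emph{Variance.} Let $z\ne0$ and $F=\ip{z,Gz}=|Gz|^2+\sum_k\ip{\Phi_k,Gz}^2$. The squared norm of its gradient in $(\Phi_1,\dots,\Phi_N)$ is $4|Gz|^2\sum_k\ip{\Phi_k,Gz}^2\le F^2$. Thus $\log F$ is $C$-Lipschitz in $W$. Gaussian concentration gives $\E F^p\le C_p(\E F)^p$, and hence $\E|\nabla F|^2\le C(\E F)^2$.

Let $F_k=\ip{z,G_kz}$. The Sherman--Morrison formula gives $F_k-F=(1+\hat\ell_k)\ip{\Phi_k,Gz}^2\ge0$. Therefore $\sum_k(F_k-F)\le F(1+\max_k|\Phi_k|^2)$, and the last factor has $L^2$ norm at most $CN^{1/4}$. By exchangeability,
\begin{equation}\label{eq:infl}
\E(F_k-F)\le CN^{-3/4}\E F .
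\end{equation}
As $F_k$ does not depend on $w_k$, we have $\E|\Delta_k|\le2\E(F_k-F)$. So $\sum_k(\E|\Delta_k|)^2\le CN^{-1/2}(\E F)^2$. Either $\Var F\le N^{-1/4}(\E F)^2$, or the logarithm in Lemma~\ref{lem:fs} is at least $c\log N$. In both cases $\Var F\le C\ep^2(\E F)^2$. The same bounds hold for $G_1$.

\emph{Mean.} Let $A=\E G_1$ and $P=\cF(A)^{-1}$. By \eqref{eq:infl}, $0\preceq A-\E G\preceq\ep A$. Define $\zeta$ by $1+\zeta=(1+\hat\ell_1)/(1+\ip{\Phi_1,A\Phi_1})$. The variance bound for $G_1$, with $z=\Phi_1$, gives $\E[\zeta^2|w_1]\le C\ep^2$. The identities $I=\E G+N\E[\Phi_1\Phi_1^\top G]$ and $\Phi_1^\top G_1=(1+\hat\ell_1)\Phi_1^\top G$ yield
\[
PA-I=A-\E G+N\E[\zeta\,\Phi_1\Phi_1^\top G].
\]
By Lemma~\ref{lem:env}(i) and (iv), $\int\Phi\Phi^\top\preceq CP$. Also $N\E\ip{\Phi_1,Gz}^2\le\ip{z,Az}$ and $A\preceq I\preceq P$. Cauchy--Schwarz now gives, for all $z,z'$,
\[
|\ip{z',(PA-I)z}|\le C\ep\ip{z',Pz'}^{1/2}\ip{z,Az}^{1/2}.
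\]
The operator $A$ is invertible, since $A\succeq(I+\int\Phi\Phi^\top)^{-1}$ by Jensen's inequality. So $D=P^{1/2}A^{1/2}$ satisfies $\|D-(D^\top)^{-1}\|\le C\ep$. By polar decomposition, $D^\top D\approx_{C\ep}I$, that is, $A\approx_{C\ep}\cF(A)$. Lemma~\ref{lem:fixed} completes the proof.
\end{proof}

\section{Proofs}
\subsection{Proof of Theorem \ref{thm:main}}
\subsubsection{Test error for a covered feature map}
Let $\Phi,\Psi$ be feature maps such that
\begin{equation}\label{eq:cov2}
\textstyle|\int\Psi a|^2\le C\big(|\int\Phi a|^2+\int a^2\big)\quad\text{for all }a.
\end{equation}
Define
\[
\textstyle S=(\int q\Psi\Phi^\top)M,\quad r=\Psi-S\Phi,\quad h=U|r|^2,\quad \mathcal V(y)=\int a_y^2h,\quad f=\sum_k\Psi_k\ip{\Phi_k,Gy}.
\]
\begin{proposition}\label{prop:test}
For all deterministic $y,g$,
\[
\E\big||f-g|^2-|Sy-g|^2-\mathcal V(y)\big|\le C\sqrt\ep\,\big(\ip{y,My}+|Sy-g|^2\big).
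\]
\end{proposition}
\begin{proof}
\emph{Step 1: the residual.} We claim that
\begin{equation}\label{eq:r}
\textstyle\|S\|\le C,\qquad\int rr^\top\preceq CI,\qquad|r|^2\le h\le C\kappa .
\end{equation}
Since $Sz=\int\Psi a_z$, the first bound follows from \eqref{eq:var} and \eqref{eq:cov2}. In particular, $r$ is a feature map. Given $a$, put $z=\int\Phi a$. Then $\int ra=\int\Psi(a-a_z)$ and $\int\Phi(a-a_z)=Mz$, while \eqref{eq:var} gives $|Mz|^2+\int a_z^2\le\int a^2/q$. Hence $|\int ra|^2\le C\int a^2/q$. By duality $\int qrr^\top\preceq CI$. The remaining bounds follow from Lemma~\ref{lem:env}(i) and (ii), applied to $r$.

\emph{Step 2: the deterministic expansion.} For $\theta\in[0,1]$, let $\ell_\theta$ be the function $\ell$ of the feature map $(\Phi,\sqrt\theta\Psi)$. By \eqref{eq:var}, the quadratic form of its fixed point at $(y,\sqrt\theta g)$ is
\[
\textstyle J_\theta=\min_a\big\{|y-\int\Phi a|^2+\theta|g-\int\Psi a|^2+\int(1+\ell_\theta)a^2\big\}.
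\]
This expression increases with $\theta$ and with the function $\ell_\theta$. Induction along the iteration in Lemma~\ref{lem:fixed} therefore shows that $\delta:=\ell_\theta-\ell\ge0$. Substituting $a=a_y+e$, we get
\[
\textstyle J_\theta-J_0=\min_e\big\{|\int\Phi e|^2+\int e^2/q+\theta|Sy-g+\int\Psi e|^2+\int\delta(a_y+e)^2\big\}.
\]
For an upper bound take $e=0$. For a lower bound, absorb the terms linear in $e$ into the first two terms, using \eqref{eq:cov2}. This gives
\begin{equation}\label{eq:sand}
\textstyle0\ge J_\theta-J_0-\theta|Sy-g|^2-\int\delta a_y^2\ge-C\big(\theta^2|Sy-g|^2+\int\delta^2a_y^2\big).
\end{equation}
At $(y,g)=(\Phi(w),\Psi(w))$, it reads $0\ge\delta-\theta|r|^2-T\delta\ge-C(\theta^2|r|^2+T(\delta^2))$. Applying $U$ to the first inequality and then to the second yields
\begin{equation}\label{eq:delta}
0\le\delta\le\theta h\le C\theta\kappa,\qquad\delta=\theta h+O(\theta^2\kappa).
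\end{equation}
By homogeneity, assume from now on that $\ip{y,My}+|Sy-g|^2=1$. Then $\int\kappa^2a_y^2\le C$ by \eqref{eq:basic}, and \eqref{eq:sand} becomes
\begin{equation}\label{eq:detexp}
J_\theta-J_0=\theta\big(|Sy-g|^2+\mathcal V(y)\big)+O(\theta^2),\qquad J_\theta\le C .
\end{equation}

\emph{Step 3: the random expansion.} Let
\[
\textstyle\hat J_\theta=\min_{b\in\R^N}\big\{|y-\sum b_k\Phi_k|^2+\theta|g-\sum b_k\Psi_k|^2+|b|^2\big\}.
\]
Proposition~\ref{prop:res}, applied to $(\Phi,\sqrt\theta\Psi)$, gives $\E|\hat J_\theta-J_\theta|\le C\ep$. At $\theta=0$ the minimizer is $b_k=\ip{\Phi_k,Gy}$, and $|b|^2+|Gy|^2=\ip{y,Gy}$ has bounded moments. Put $r_k=r(w_k)$ and
\[
\textstyle Z=f-g=\sum_kb_kr_k-SGy+(Sy-g).
\]
Every fixed $L^p$ norm of $|Z|$ is $O(\sqrt N)$. Expanding around $b$ as in Step 2, with $\Psi_k=S\Phi_k+r_k$, gives
\begin{equation}\label{eq:randexp}
\textstyle0\ge\hat J_\theta-\hat J_0-\theta|Z|^2\ge-C\theta^2\big(|Z|^2+\sum_k\ip{Z,r_k}^2\big).
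\end{equation}

\emph{Step 4: the remainder.} We show that
\begin{equation}\label{eq:rem}
\textstyle\E\sum_k\ip{Z,r_k}^2\le C(1+\E|Z|^2).
\end{equation}
A superscript $(k)$ marks quantities computed without neuron $k$. For $l\ne k$ let $p_{lk}=\ip{\Phi_l,G_k\Phi_k}$, so that $\sum_{l\ne k}p_{lk}^2+|G_k\Phi_k|^2=\hat\ell_k$. From $Gy=G_ky-b_kG_k\Phi_k$ we obtain
\[
\textstyle b_l=b_l^{(k)}-b_kp_{lk},\qquad Z-Z^{(k)}=b_k\big(r_k-\sum_{l\ne k}p_{lk}r_l+SG_k\Phi_k\big).
\]
Let $\mathcal E$ be the event $\max_k(\hat\ell_k+|r_k|^2)\le C$. Its complement is negligible, and the moment bounds above allow us to discard it. On $\mathcal E$ we have $|Z-Z^{(k)}|^2\le CNb_k^2$. Since $\E b_k^2\le C/N$, this gives $\E|Z^{(k)}|^2\le C(1+\E|Z|^2)$. By independence and \eqref{eq:r},
\[
\textstyle\E\sum_k\ip{Z^{(k)},r_k}^2\le C(1+\E|Z|^2).
\]
On $\mathcal E$ we also have $\ip{Z-Z^{(k)},r_k}^2\le Cb_k^2(1+\sum_{l\ne k}\ip{r_k,r_l}^2)$. To bound the resulting double sum, remove neuron $l$ from $b_k$. On $\mathcal E$,
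\[
\sum_{k\ne l}b_k^2\ip{r_k,r_l}^2\le2\sum_{k\ne l}(b_k^{(l)})^2\ip{r_k,r_l}^2\,\mathbf 1\{|r_k|^2\le C\}+C\sum_lb_l^2\sum_{k\ne l}p_{kl}^2 .
\]
In the first sum, integrating over $w_l$ replaces $\ip{r_k,r_l}^2$ by at most $C/N$, so its expectation is bounded. The second sum is at most $C|b|^2$ on $\mathcal E$. This proves \eqref{eq:rem}.

Taking expectations in \eqref{eq:randexp} with a small constant $\theta$ now gives $\E|Z|^2\le C$. Comparing \eqref{eq:detexp} with \eqref{eq:randexp}, we find that the error in the proposition is at most $C(\theta+\ep/\theta)$. Choose $\theta=\sqrt\ep$.
\end{proof}

Subtracting the estimates for $g=Sy\pm e$, where $e$ is a unit vector, and using homogeneity gives
\begin{equation}\label{eq:bias}
\E|\ip{f-Sy,e}|\le C\sqrt\ep\,\ip{y,My}^{1/2},\qquad\text{hence}\qquad|\E f-Sy|\le C\sqrt\ep\,\ip{y,My}^{1/2}.
\end{equation}
By the bias--variance decomposition, the two displayed bounds of Theorem~\ref{thm:main} follow from
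\begin{equation}\label{eq:goal}
\big|\E\|\hat y_W-m\|_\cD^2-V(\cD)\big|\le C\ep^{1/4},\qquad\E\|\E_W\hat y_W-m\|_\cD^2\le C\ep .
\end{equation}
In both cases we take $\Phi=\varphi/\sqrt{N\gamma}$. Let $\cD_n$ be the empirical distribution of the inputs.

\subsubsection{Case (L)}
Take $\nu=\cD_n+\cD$, $\Psi(w)=\sqrt{n/(N\gamma)}\,\sigma_w\in L^2(\cD)$ and $y=Y/\sqrt n$. Then \eqref{eq:cover} implies \eqref{eq:cov2}, and \eqref{eq:basic} gives $\ip{y,My}\le C$. Here $f=\hat y_W$, $Sy=m$ and $\mathcal V(y)=V(\cD)$. Proposition~\ref{prop:test} and \eqref{eq:bias} prove \eqref{eq:goal}, as well as the last assertion of the theorem.

\subsubsection{Case (S)}
Fix a test point $x$. Take $\nu=\cD_n+\delta_x/(1+|x|^2)$ and the scalar feature map
\[
\Psi(w)=\sigma(w^\top x)\big/\sqrt{N\gamma(1+|x|^2)} .
\]
Since $\int\Psi^2\le C$, condition \eqref{eq:cov2} holds automatically. Write $\hat s=G\sum_k\Psi_k\Phi_k$ and $s=M\int q\Psi\Phi$. Up to the common factor $(1+|x|^2)^{1/2}$, we have $\hat y_W(x)=\ip{\hat s,Y}$ and $m(x)=\ip{s,Y}$. All estimates below are uniform in $x$, so they can be multiplied by $1+|x|^2$ and integrated against $\cD$.

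Let $Y^\circ=\E Y$. Then $Y^\circ Y^{\circ\top}\preceq BK\preceq CM^{-1}$, so $\ip{Y^\circ,MY^\circ}\le C$. Equation \eqref{eq:bias} gives $\E|\ip{\hat s-s,Y^\circ}|\le C\sqrt\ep$ and $|\E\hat s-s|\le C\sqrt\ep$. This proves the second part of \eqref{eq:goal}. Proposition~\ref{prop:test} gives $\E|\ip{\hat s-s,Y^\circ}^2-\mathcal V(Y^\circ)|\le C\sqrt\ep$. Together, these bounds imply
\begin{equation}\label{eq:signal}
\mathcal V(Y^\circ)+\E\ip{\hat s-s,Y^\circ}^2\le C\sqrt\ep .
\end{equation}
Put $h'=U|\Gamma^{1/2}M\Phi|^2\le C\ell$. By symmetry of $U$, $\E\mathcal V(\xi)=\int q^2r^2h'$. It remains to prove
\begin{equation}\label{eq:noise}
\textstyle\E\ip{\hat s,\Gamma\hat s}=\ip{s,\Gamma s}+\int q^2r^2h'+O(\ep^{1/4}).
\end{equation}
For $0\le\theta\le c$, let $\Gamma_\theta=I+\theta\Gamma$, and let $q_\theta$ be the function $q$ of the feature map $\Gamma_\theta^{-1/2}\Phi$. Define
\begin{align*}
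\hat p_\theta&=\textstyle\min_z\big\{\sum_k(\Psi_k-\ip{z,\Phi_k})^2+\ip{z,\Gamma_\theta z}\big\},\\
p_\theta&=\textstyle\min_z\big\{\int q_\theta(\Psi-\ip{z,\Phi})^2+\ip{z,\Gamma_\theta z}\big\}.
\end{align*}
At $\theta=0$ the minimizers are $\hat s$ and $s$. Taking $z=0$ shows that $p_\theta$ and $\E\hat p_\theta^2$ are bounded.

First we show $\E|\hat p_\theta-p_\theta|\le C\sqrt\ep$. After replacing $\Phi$ by $\Gamma_\theta^{-1/2}\Phi$, we may assume $\theta=0$. Apply Proposition~\ref{prop:res} to $(\Phi,\sqrt\tau\Psi)$ and its last coordinate vector. The Schur complement formula gives
\[
\E\big|(1+\tau\hat p_0)^{-1}-(1+\tau\tilde p)^{-1}\big|\le C\ep,
\]
where $\tilde p$ is defined like $p_0$, with the weight $\tilde q$ of the augmented map. By \eqref{eq:delta}, $0\le q-\tilde q\le C\tau\kappa$. Evaluate the objective of $p_0$ at the minimizer for $\tilde p$, and apply Lemma~\ref{lem:env}(i) to $(\Phi,\Psi)$. This gives $0\le p_0-\tilde p\le C\tau$. Hence $\E|\hat p_0-p_0|\le C(\ep/\tau+\tau)$, and we take $\tau=\sqrt\ep$.

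Next, expanding around $\hat s$ gives
\begin{equation}\label{eq:phat}
\hat p_\theta-\hat p_0=\theta\ip{\hat s,\Gamma\hat s}+O(\theta^2|\hat s|^2),\qquad|\hat s|^2\le\hat p_0 .
\end{equation}

Finally, let $A=(\Gamma_\theta+\int q_\theta\Phi\Phi^\top)^{-1}$. Then $1/q_\theta=1+\ip{\Phi,A\Phi}$ and $A^{-1}=\cF(A)^{-1}+\theta\Gamma$. Lemma~\ref{lem:fixed} gives $A\approx_{C\theta}M$. So $\delta=\ip{\Phi,(A-M)\Phi}$ is $O(\theta\ell)$, and $q_\theta=q-q^2\delta+O(\theta^2q)$. It follows that $A^{-1}-M^{-1}=\theta\Gamma-\int q^2\delta\,\Phi\Phi^\top$, up to an error between $\pm C\theta^2M^{-1}$. Inverting to first order,
\[
\delta=-\theta|\Gamma^{1/2}M\Phi|^2+T\delta+O(\theta^2\ell).
\]
Applying $U$ gives $\delta=-\theta h'+O(\theta^2\ell)$, and so $q_\theta=q+\theta q^2h'+O(\theta^2q)$. The objectives of $p_\theta$ and $p_0$ are positive semidefinite quadratic forms in $(z,1)$ that agree up to a factor $1+O(\theta)$. Thus $p_\theta$ equals its objective at $z=s$, up to $O(\theta^2)$:
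\[
\textstyle p_\theta-p_0=\theta\big(\ip{s,\Gamma s}+\int q^2r^2h'\big)+O(\theta^2).
\]
Comparing with \eqref{eq:phat} at $\theta=\ep^{1/4}$ proves \eqref{eq:noise}. \qed

\subsection{Proof of Theorem \ref{thm:line}}
We keep the notation of the two cases above. Call a function of $w$ \emph{flat} if it is within $o(1)$ of its mean outside a negligible event. By Gaussian concentration, $|\Xi|^2$ is flat for every feature map $\Xi$ with Lipschitz constant $o(\ep)$. The assumptions give this Lipschitz bound for $\Phi$, and in case (L) also for $\Psi$ and $r$.

Let $q_0=\gamma/\lambda$. It is bounded below, because $\lambda\le\gamma+\tr K/N\le C$. Put $\mathbf K=\int\Phi\Phi^\top=K/\gamma$ and $M_0=(I+q_0\mathbf K)^{-1}=\lambda(K+\lambda I)^{-1}$. The function $\ip{\Phi,M_0\Phi}$ is flat, and by \eqref{eq:lambda} its mean is $1/q_0-1$. Therefore $\cF(M_0)\approx_{o(1)}M_0$. Lemma~\ref{lem:fixed} gives $M\approx_{o(1)}M_0$, so $q=q_0+o(1)$ outside a negligible event.

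Let $S_0=(\int q_0\Psi\Phi^\top)M_0$ and $r_0=\Psi-S_0\Phi$. Since $\int qr\Phi^\top=S$, we have $(S_0-S)M_0^{-1}=\int(q_0-q)r\Phi^\top$. By \eqref{eq:r} and Cauchy--Schwarz,
\begin{equation}\label{eq:S0}
\|(S_0-S)M_0^{-1/2}\|=o(1).
\end{equation}
In case (S) this is uniform in $x$, and $\E YY^\top\preceq CM_0^{-1}$. In both cases we conclude that $\E\|m-m_\lambda\|_\cD^2\to0$. With \eqref{eq:goal}, this proves the assertion about the mean.

If $0\le u\le C\kappa$ is flat, then $Uu=u+\ip{\Phi,\Lambda_{Uu}\Phi}$ is flat too. Taking expectations in $Uu=u+TUu$ gives
\[
\E Uu=\E u+\frac{q_0^2\tr(M_0\mathbf K)^2}N\,\E Uu+o(1).
\]
Here $q_0^2\tr(M_0\mathbf K)^2=\df_2$ and $1-\df_2/N\ge q_0$, so $\E Uu=\E u/(1-\df_2/N)+o(1)$.

In case (L), take $u=|r|^2$. By \eqref{eq:S0} and $\operatorname{rank}\mathbf K\le n$, we have $\E|r-r_0|^2=o(1)$. Thus
\[
V(\cD)=\frac{q_0^2\ip{y,M_0\mathbf KM_0y}\,\E|r_0|^2}{1-\df_2/N}+o(1)=\frac{L_\lambda P_\lambda(\cD)}{N-\df_2}+o(1).
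\]
In case (S), take $u=|\Gamma^{1/2}M\Phi|^2$. Now \eqref{eq:S0} gives $\int(r-r_0)^2=o(1)$, so
\[
\int q^2r^2h'=\frac{q_0^2\tr(\Gamma M_0\mathbf KM_0)}{N-\df_2}\int r_0^2+o(1).
\]
Multiplying by $1+|x|^2$ and integrating gives the same formula for $V(\cD)$. Indeed, $Y^\circ$ contributes $o(1)$ to $V(\cD)$ by \eqref{eq:signal}, and at most $B$ to $L_\lambda$.

Theorem~\ref{thm:main} now gives the formula for disagreement. The two linear relations follow from it and from $\Risk=\E\|\E_W\hat y_W-g\|_\cD^2+\Dis/2$. \qed

\subsection{Proof of Corollary \ref{cor:ridgeless}}
Apply Theorem~\ref{thm:line} for each fixed $\gamma$. The following estimates are uniform in $n$ and $\gamma$. Equation \eqref{eq:lambda} gives $\lambda\le\gamma/(1-n/N)\le C\gamma$. Since $K\succeq I/B$, we have $L_0\le Cn$, $L_\lambda=(1+O(\lambda))L_0$ and $\df_2=(1+O(\lambda))n$. The identity $s_\lambda-s_0=-\lambda(K+\lambda I)^{-1}s_0$ gives $|K^{1/2}(s_\lambda-s_0)(x)|^2\le C\lambda^2(1+|x|^2)$. Hence $P_\lambda-P_0=O(\lambda^2)$.

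It remains to check $\E\|m_\lambda-m_0\|_\cD^2=O(\lambda^2)$. In case (S), use $\E YY^\top\preceq CK$. In case (L), apply \eqref{eq:cover} to $a=\lambda\varphi^\top K^{-1}(K+\lambda I)^{-1}Y$. \qed

\subsection{Proofs of Theorems \ref{thm:sharp} and \ref{thm:clusters}}
\subsubsection{Preliminary computations}
We use the design of Section~\ref{sec:examples}, and allow $o(n)$ additional training points on the axis $\R e_0$. These form a multiset that is symmetric under negation, has $O(\log^2n)$ distinct elements, and contributes $o(1)$ to $\tr\hat\Sigma$.

As $x$ ranges over the training and test points in the clusters, the functions $\sigma(w^\top x)-\E[\sigma(w^\top x)|w_{(0)}]$ are orthogonal and have bounded norms. By Bessel's inequality, the values of $f_a$ on each cluster differ from a constant by a vector of squared norm at most $C\E a^2$. So $\cD_\pm$ are covered. We use the notation of case (L), and write $r_j,h_j$ for the functions $r,h$ of $\cD_j$, $j\in\{+,-\}$.

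Write $u\simeq u'$ if $\E[\pi|u-u'|]\to0$ uniformly over all functions $0\le\pi\le Cn^{2/5}$ with $\E\pi=1$. For this it suffices that $\E|u-u'|=O(n^{-1/2})$.

Let $\Pi_\pm$ project onto the zero-sum vectors supported on the training cluster $\pm$, and let $\Pi_0=I-\Pi_+-\Pi_-$. By uniqueness, $M$ commutes with permutations within each cluster and with the exchange of the clusters. Hence $M=t(\Pi_++\Pi_-)+\Pi_0M\Pi_0$ for some $t\in(0,1]$. The vector $\Pi_0\Phi$ lies in a fixed subspace of dimension $O(\log^2n)$, so $\int q\ip{\Pi_0\Phi,M\Pi_0\Phi}=O(\log^2n)$. Since $q\ge c$ outside a negligible event, $\ip{\Pi_0\Phi,M\Pi_0\Phi}\simeq0$. Conditionally on $w_{(0)}$, the cluster features are independent with bounded central moments. Therefore
\[
|\Pi_\pm\Phi|^2\simeq\frac\alpha{2\gamma}v_\pm,\qquad\ell\simeq u:=\beta(v_++v_-),\qquad\beta=\frac{t\alpha}{2\gamma}.
\]
Taking the trace of $M(I+\int q\Phi\Phi^\top)=I$ on the range of $\Pi_++\Pi_-$ gives
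\begin{equation}\label{eq:beta}
\E\frac u{1+u}+2\gamma\beta=\alpha+o(1).
\end{equation}

The function $S\Phi(w)$ is constant on the support of $\cD_j$. So $r_j$ is the centered version of $\Psi$ plus a constant function. By \eqref{eq:r}, that constant has mean square $O(1/N)$. Thus $|r_j|^2\simeq(\alpha/\gamma)v_j$.

The operator $\Lambda_{h_j}$ of \eqref{eq:T} lies between $0$ and $CM$, and commutes with permutations within the clusters. It therefore acts on the range of $\Pi_k$ as a bounded scalar, which we call $2\mathsf V_{jk}$. The equation $h_j=|r_j|^2+Th_j$ becomes
\begin{equation}\label{eq:hj}
h_j\simeq\frac\alpha\gamma\Big(v_j+\sum_{k=\pm}\mathsf V_{jk}v_k\Big).
\end{equation}
Taking the trace of the definition of $\Lambda_{h_j}$ on the range of $\Pi_k$ gives
\begin{equation}\label{eq:VC}
\mathsf V=(I+\mathsf V)\mathsf C+o(1),\qquad\mathsf C_{jk}=\frac{2\beta^2}\alpha\,\E\frac{v_jv_k}{(1+u)^2}.
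\end{equation}
The matrix $\mathsf C$ has eigenvectors $(1,\pm1)$. Its eigenvalues are the expressions $c_\pm$ of Theorem~\ref{thm:clusters}, with the present $\beta$. By \eqref{eq:beta} and boundedness of $u$, they stay bounded away from one.

\subsubsection{Proof of Theorem \ref{thm:clusters}}
There are no additional points, and $y$ lies in the range of $\Pi_+$ with $|y|^2=1/2$. Hence $V(\cD_j)=\ip{y,\Lambda_{h_j}y}=\mathsf V_{j+}$. Solving \eqref{eq:VC} gives $\mathsf V_{++}\pm\mathsf V_{-+}=c_\pm/(1-c_\pm)+o(1)$. The left side of \eqref{eq:beta} is strictly increasing in $\beta$, so $\beta$ converges as $n\to\infty$ and then $\gamma\to0$. Theorem~\ref{thm:main} yields the stated limits.

For ReLU, $v'(t)=2\,\E[\sigma(t+z)]\,\mathbb P(t+z<0)>0$, and $v$ increases from $0$ to $1$. As $\alpha\to0$, we have $\beta=O(\alpha)$, $c_\pm\to0$, and $c_-/c_+\to\E(v_+-v_-)^2/\E(v_++v_-)^2>0$. As $\alpha\to1$, we have $\beta\to\infty$, $c_+\to1$, and $c_-\to\E[(v_+-v_-)^2/(v_++v_-)^2]<1$. Finally, as $\mu\to\infty$, we have $v_+v_-\to0$ and $v_++v_-\to1$ almost surely. \qed

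\subsubsection{Proof of Theorem \ref{thm:sharp}}
Let $n$ be even, $\tau=\sqrt{\log n}$, $L=\lceil\log n\rceil$ and $\mu=\delta/\tau$. Define
\[
a(w)=\cos^{2L^2}\big((w_{(0)}-\tau)/L\big),\qquad\pi=a^2/\E a^2 .
\]
When $|w_{(0)}-\tau|\le L$, we have $a\le e^{-(w_{(0)}-\tau)^2}$. The reverse inequality holds up to a constant when $|w_{(0)}-\tau|\le\tau$. The region $|w_{(0)}-\tau|>L$ has probability at most $e^{-cL^2}$. Completing the square shows that $\E a^2\asymp n^{-2/5}$, and that $w_{(0)}=4\tau/5+O_P(1)$ under the Gaussian law tilted by $\pi$. In particular, $\pi\le Cn^{2/5}$.

The binomial theorem gives $a=\sum_\omega\chi_\omega\,\sigma(\omega w_{(0)})$ with $\sum|\chi_\omega|\le2$, where $\omega$ ranges over a symmetric set of $2L^2+1$ numbers in $[-2L,2L]$. Add $2\lceil\sqrt n\rceil$ copies of each $\omega e_0$ to the training set, and let the clusters contain the remaining points. The additional points contribute $O(n^{-1/2}\log^4n)$ to $\tr\hat\Sigma$, so the second moment matrices have the stated traces and norms. Spreading each coefficient over its copies, we can write $a=\zeta^\top\varphi$ with $|\zeta|^2\le Cn^{-1/2}$.

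Take $Y=(n/\E a^2)^{1/2}\,\E[a\varphi]$, which satisfies $Y^\top(K+I)^{-1}Y\le n$. Let $\tilde a=(\gamma/(N\E a^2))^{1/2}a$ and $z=\gamma\zeta/(\E a^2)^{1/2}$. Then
\[
\textstyle y=\int\Phi\tilde a,\qquad\int\tilde a^2=\gamma,\qquad\tilde a=\ip{z,\Phi},\qquad|z|^2=O(n^{-1/10}).
\]
For this activation, $v(t)=v_0(1-e^{-1}\sin2t)$. So $v_++v_-=2v_0$, and $q\simeq q_0:=1/(1+2\beta v_0)$. The objective in \eqref{eq:var} for $\ip{y,My}$, evaluated at $\tilde a$, equals $\int\tilde a^2/q=\gamma/q_0+o(1)$. Its minimum satisfies
\[
\ip{y,My}\ge2\ip{y,z}/q_0-\ip{z,M^{-1}z}/q_0^2=\gamma/q_0+o(1).
\]
By strong convexity, $\int(a_y-\tilde a)^2\to0$. Since $h_j$ is bounded outside a negligible event,
\begin{equation}\label{eq:tilt}
\textstyle V(\cD_j)=\int a_y^2h_j=\gamma\,\E[\pi h_j]+o(1).
\end{equation}

The matrix $K$ acts as $v_0$ on the range of $\Pi_++\Pi_-$. Hence $\df_1/n\to\eta$ and $\gamma\to\lambda(1-\alpha\eta)$. Equation \eqref{eq:beta} then gives $u/(1+u)\to\alpha\eta$, so $c_+\to\alpha\eta^2$. Since $\mu\to0$, we have $c_-\to0$. By \eqref{eq:VC}, every entry of $\mathsf V$ tends to $\alpha\eta^2/(2(1-\alpha\eta^2))$. Under the tilted law, $\mu w_{(0)}\to4\delta/5$ in probability. Substituting \eqref{eq:hj} into \eqref{eq:tilt}, we obtain
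\[
V(\cD_\pm)\to\frac{\alpha v_0}{1-\alpha\eta^2}\mp\frac{\alpha v_0}e\sin\frac{8\delta}5 .
\]
Theorem~\ref{thm:main} gives the stated limits. They are not collinear, because $1$, $\alpha$ and $\alpha/(1-\alpha\eta^2)$ are linearly independent functions of $\alpha$. \qed

\subsection{Proof of Proposition \ref{prop:cover}}
Let
\[
Z=\sup_a\frac{(\E_\cD-\E_{\cD_n})\min(|f_a|,t)}{1+\E a^2/n}.
\]
By symmetrization and contraction, the supremum of the numerator over $\E a^2\le4^jn$ has expectation at most $C2^j$. Summing over dyadic shells gives $\E Z\le C$. So $Z\le C/\eta$ with probability at least $1-\eta$.

Let $\mathcal Q$ be the convex set of finite sums $F=\sum_jf_{a_j}^2$ with $\sum_j(\|f_{a_j}\|_{\cD_n}^2+\E a_j^2/n)\le1$. For such an $F$, put $a=\sum_jz_ja_j$ with independent standard Gaussians $z_j$. If $F(x)>t^2$, then $|f_a(x)|>t$ with probability at least $1/4$. Averaging the definition of $Z$ over the $z_j$ gives $(t/4)\,\cD(F>t^2)\le1+2Z$. Hence $\omega=\mathbf 1\{F\le t^2\}$ satisfies $\E_\cD[\omega F]\le t^2$ and belongs to
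\[
\Omega=\{0\le\omega\le1:\ \E_\cD[1-\omega]\le4(1+2Z)/t\}.
\]
The set $\Omega$ is convex and weak-$*$ compact in $L^\infty(\cD)$, and $\mathcal Q\subset L^1(\cD)$. By the minimax theorem, a single $\omega\in\Omega$ satisfies $\E_\cD[\omega F]\le t^2$ for all $F\in\mathcal Q$. Taking sums with one term proves the proposition. \qed

\end{document}
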